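# An elementary proof of the rank criterion for partial detectability of linear descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Berger, and Tomar characterized partial detectability of linear time-invariant descriptor systems by a rank condition and by a condition on Wong sequences. We give a short, self-contained proof of their theorem for arbitrary real coefficient matrices and locally integrable solutions. No canonical form or decomposition of the system is used. Sufficiency of the rank condition follows from the linear dependence of $n+1$ vectors in $\mathbb C^n$ and the solution formula for a scalar differential equation with constant coefficients.

**Index Terms.** Descriptor systems, Partial detectability, Rank criterion, Wong sequences, Exponential polynomials

## I. Introduction

The subject of this note is the descriptor system

$$
\tfrac{d}{dt}Ex(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad z(t)=Kx(t), \tag{1}
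$$

with constant matrices $E,A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times k}$, $C\in\mathbb R^{p\times n}$, $D\in\mathbb R^{p\times k}$, and $K\in\mathbb R^{r\times n}$. The signals $u$ and $y$ are known, and $z$ is the quantity to be estimated. The pencil $\lambda E-A$ may be rectangular or singular. As in [1], the solutions of (1) form the behavior

$$
\mathscr B:=\{(x,u,y,z)\in\mathscr L^1_{\rm loc}(\mathbb R;\mathbb R^{n+k+p+r}) \mid Ex\in\mathcal{AC}_{\rm loc}(\mathbb R;\mathbb R^m)\text{ and (1) holds a.e.}\}.
$$

The system is partially detectable if $u$ and $y$ determine $z$ up to an error that tends to zero. Jaiswal, Berger, and Tomar [1, Thm. 1] showed that this is equivalent to a rank condition on the coefficient matrices, and also to an inclusion for the limits of certain Wong sequences. Their argument connects the two algebraic conditions with each other. The harder link, between these conditions and the trajectories, is quoted from Berger [2, Lem. A.4]. According to the account in [1], the appendix of [2] determines the Wong limits by means of the quasi-Kronecker form [3], which splits a pencil into four blocks of different types.

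Proofs of related criteria also decompose the system. For state space systems with unknown inputs, Di Loreto and Ébérard [4] combine the Smith form with a theorem of Hautus [5]. For state space systems with known inputs, Montanari, Duan, and Motter [6] work with the Jordan form, and Fernando [7] uses the primary decomposition of the unobservable subspace.

We prove the whole of [1, Thm. 1], including the part quoted from [2], without any such decomposition. The rank condition at a point $\lambda$ says that a component of $z$ in the homogeneous system has the form $(\frac{d}{dt}-\lambda)^nf$, where each of

$$
f,\quad (\tfrac{d}{dt}-\lambda)f,\quad\dots,\quad(\tfrac{d}{dt}-\lambda)^nf
$$

is a linear combination of the $n$ components of $x$. These $n+1$ functions must be linearly dependent, so $f$ solves a scalar differential equation of order at most $n$. Applying $(\frac{d}{dt}-\lambda)^n$ then removes the mode $e^{\lambda t}$ from $f$. Thus each $\lambda$ that passes the test is absent from $z$.

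The theorem belongs to [1] and [2], and the individual tools are classical. Obtaining a differential equation from derivatives that lie in a finite-dimensional space is a standard device, familiar from D-finite functions [8]. The necessity part uses the usual solutions built from Jordan chains [9]. Our contribution is the direct passage from the rank condition to the trajectories, for which we know no earlier source. The observer design of [1] is not considered here.

Section II contains two lemmas on scalar functions and the definition of the Wong sequences. The theorem is proved in Section III and specialized in Section IV. Section V gives an example, and Section VI concludes.

We write $\partial=\frac{d}{dt}$ and $\bar{\mathbb C}^+=\{\lambda\in\mathbb C\mid\operatorname{Re}\lambda\ge0\}$. The symbols $\mathscr L^1_{\rm loc}$ and $\mathcal{AC}_{\rm loc}$ denote locally integrable and locally absolutely continuous functions, and "a.e." means almost everywhere. The statement $z(t)\to0$ means $\operatorname{ess\,sup}_{\tau\ge t}\|z(\tau)\|\to0$ as $t\to\infty$. Kernels and ranks are taken over $\mathbb C$, and $M^{-1}\mathcal V$ is the preimage of a subspace $\mathcal V$ under a matrix $M$.

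## II. Preliminaries

An *exponential polynomial* is a finite sum $\sum_\mu q_\mu(t)e^{\mu t}$ with distinct $\mu\in\mathbb C$ and $q_\mu\in\mathbb C[t]$. Its *exponents* are the $\mu$ with $q_\mu\ne0$. A function that agrees a.e. with an exponential polynomial is identified with it. The only result we quote is the following textbook fact.

**Lemma 1** ([10, Ch. 3]). *The functions $t^je^{\mu t}$, $j\ge0$, $\mu\in\mathbb C$, are linearly independent on $\mathbb R$, so an exponential polynomial determines its exponents. If $\pi\in\mathbb C[s]$ is nonzero and has degree $d$, then every smooth solution of $\pi(\partial)f=0$ is an exponential polynomial whose exponents are zeros of $\pi$ and whose coefficients satisfy $\deg q_\mu<d$.*

**Lemma 2.** *Let $\lambda\in\mathbb C$ and $l\ge1$. Suppose that $f_0,\dots,f_{l-1}\in\mathcal{AC}_{\rm loc}(\mathbb R;\mathbb C)$ and $f_l\in\mathscr L^1_{\rm loc}(\mathbb R;\mathbb C)$ satisfy*

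$$
(\partial-\lambda)f_i=f_{i+1}\quad\text{a.e.},\qquad i=0,\dots,l-1, \tag{2}
$$

*and that $\sum_{i=0}^lc_if_i=0$ a.e. for constants $c_i$ that are not all zero. Then $f_l$ is an exponential polynomial, and $\lambda$ is not one of its exponents.*

*Proof.* Let $d$ be the largest index with $c_d\ne0$. If $d=0$, then $f_0=0$. If $d\ge1$, then $f_d$ is a.e. a linear combination of the entries of $g=(f_0,\dots,f_{d-1})^\top$. By (2), $\dot g=Mg$ a.e. for a constant matrix $M$, and absolute continuity gives $g(t)=e^{Mt}g(0)$. In both cases $f_0$ is smooth.

Induction in (2) now gives $f_i=(\partial-\lambda)^if_0$. This holds everywhere for $i<l$, since both sides are continuous, and a.e. for $i=l$. Therefore $\pi(\partial)f_0=0$, where

$$
\pi(s)=\sum_{i=0}^dc_i(s-\lambda)^i \tag{3}
$$

has degree $d\le l$. By Lemma 1, $f_0=\sum_\mu q_\mu e^{\mu t}$ with $\deg q_\mu<l$. Hence

$$
f_l=(\partial-\lambda)^lf_0=\sum_\mu e^{\mu t}(\partial+\mu-\lambda)^lq_\mu\quad\text{a.e.}
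$$

The term with $\mu=\lambda$ vanishes because $\partial^lq_\lambda=0$. ∎

The following subspaces originate with Wong [11]. We use the version with a complex parameter from [1], [2].

**Definition 1.** Put $\mathcal E=\begin{bmatrix}E\\0\end{bmatrix}$ and $\mathcal A=\begin{bmatrix}A\\C\end{bmatrix}$, both of size $(m+p)\times n$. For $\lambda\in\mathbb C$, the *Wong sequence* and its limit are the subspaces of $\mathbb C^n$ given by

$$
\mathcal W^0_\lambda=\{0\},\qquad
\mathcal W^{i+1}_\lambda=(\mathcal A-\lambda\mathcal E)^{-1}(\mathcal E\mathcal W^i_\lambda),\qquad
\mathcal W^*_\lambda=\bigcup_{i\ge0}\mathcal W^i_\lambda .
$$

Written out, the recursion says that $v\in\mathcal W^l_\lambda$, $l\geq1$, if and only if $v=v_l$ for some vectors $v_1,\dots,v_l\in\mathbb C^n$ with

$$
(\mathcal A-\lambda\mathcal E)v_i=\mathcal Ev_{i-1},\qquad i=1,\dots,l,\qquad v_0:=0. \tag{4}
$$

## III. Partial detectability

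**Definition 2** ([1]). System (1) is *partially detectable* if $z_1(t)-z_2(t)\to0$ whenever $(x_1,u,y,z_1)$ and $(x_2,u,y,z_2)$ belong to $\mathscr B$.

Since $\mathscr B$ is a vector space, it suffices to consider $u=0$ and $y=0$. Thus (1) is partially detectable exactly when $Kx(t)\to0$ for every $x$ satisfying

$$
x\in\mathscr L^1_{\rm loc}(\mathbb R;\mathbb R^n),\qquad \mathcal Ex\in\mathcal{AC}_{\rm loc}(\mathbb R;\mathbb R^{m+p}),\qquad \partial(\mathcal Ex)=\mathcal Ax\quad\text{a.e.} \tag{5}
$$

For $l\ge1$ and $\lambda\in\mathbb C$, define the following matrices with $l$ block columns:

$$
\mathcal G_{l,\lambda}=
\begin{bmatrix}
\lambda\mathcal E-\mathcal A&&&\\
\mathcal E&\lambda\mathcal E-\mathcal A&&\\
&\ddots&\ddots&\\
&&\mathcal E&\lambda\mathcal E-\mathcal A
\end{bmatrix},
\qquad
\mathcal G^K_{l,\lambda}=
\begin{bmatrix}
\mathcal G_{l,\lambda}\\
\begin{matrix}0&\cdots&0&K\end{matrix}
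\end{bmatrix}.
$$

The kernel of $\mathcal G_{l,\lambda}$ consists of the stacked solutions $(v_1,\dots,v_l)$ of (4). Appending rows preserves the rank exactly when it preserves the kernel. Hence, as observed in the proof of [1, Thm. 1],

$$
\operatorname{rank}\mathcal G_{l,\lambda}=\operatorname{rank}\mathcal G^K_{l,\lambda}
\quad\Longleftrightarrow\quad
\mathcal W^l_\lambda\subseteq\ker K. \tag{6}
$$

**Theorem 1** ([1, Thm. 1]). *For every system (1), the following are equivalent:*

*(a) System (1) is partially detectable.*

*(b) $\operatorname{rank}\mathcal G_{n,\lambda}=\operatorname{rank}\mathcal G^K_{n,\lambda}$ for all $\lambda\in\bar{\mathbb C}^+$.*

*(c) $\mathcal W^*_\lambda\subseteq\ker K$ for all $\lambda\in\bar{\mathbb C}^+$.*

*Proof.* **(a) ⇒ (c).** Let $\lambda\in\bar{\mathbb C}^+$, let $v_1,\dots,v_l$ satisfy (4), and put

$$
q(t)=\sum_{j=0}^{l-1}\frac{t^j}{j!}\,v_{l-j}.
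$$

By (4), $\mathcal E\dot q=(\mathcal A-\lambda\mathcal E)q$. Therefore the real and imaginary parts of $e^{\lambda t}q(t)$ satisfy (5), and (a) gives $e^{\lambda t}Kq(t)\to0$. Since $|e^{\lambda t}|\ge1$ for $t\ge0$, the polynomial $Kq$ tends to zero and so vanishes identically. In particular, $Kv_l=Kq(0)=0$.

**(c) ⇒ (b).** This is (6), since $\mathcal W^n_\lambda\subseteq\mathcal W^*_\lambda$.

**(b) ⇒ (a).** Let $x$ satisfy (5), let $\kappa$ be a row of $K$, and fix $\lambda\in\bar{\mathbb C}^+$. By (b), there are rows $\xi_0,\dots,\xi_{n-1}\in\mathbb C^{1\times(m+p)}$ with

$$
[\xi_0,\dots,\xi_{n-1}]\,\mathcal G_{n,\lambda}=[0,\dots,0,-\kappa].
$$

Put $\rho_i=\xi_i\mathcal E$ for $i<n$, and $\rho_n=\kappa$. Read one block column at a time, this equation becomes

$$
\xi_i(\mathcal A-\lambda\mathcal E)=\rho_{i+1},\qquad i=0,\dots,n-1. \tag{7}
$$

Let $f_i=\rho_ix$. For $i<n$, the function $f_i=\xi_i\mathcal Ex$ is locally absolutely continuous, and (5) and (7) give

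$$
(\partial-\lambda)f_i=\xi_i(\mathcal A-\lambda\mathcal E)x=f_{i+1}\quad\text{a.e.}
$$

The $n+1$ rows $\rho_0,\dots,\rho_n\in\mathbb C^{1\times n}$ are linearly dependent, hence so are $f_0,\dots,f_n$. By Lemma 2, $\kappa x=f_n$ is an exponential polynomial that does not have $\lambda$ as an exponent.

The function $\kappa x$, and hence its set of exponents, does not depend on the choice of $\lambda\in\bar{\mathbb C}^+$. All of its finitely many exponents therefore have negative real part, and $\kappa x(t)\to0$. This holds for each row of $K$, which proves (a). ∎

The remarks below record what the same argument yields beyond Theorem 1.

**Remark 1.** The rank test has a meaning at each single point. For any fixed $\lambda\in\mathbb C$, the following are equivalent:

1. $\mathcal W^*_\lambda\subseteq\ker K$.
2. $\operatorname{rank}\mathcal G_{n,\lambda}=\operatorname{rank}\mathcal G^K_{n,\lambda}$.
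3. For every solution of (5), each component of $Kx$ is an exponential polynomial without the exponent $\lambda$.

The implications 1 ⇒ 2 ⇒ 3 were proved above without using the sign of $\operatorname{Re}\lambda$. For 3 ⇒ 1, apply statement 3 to the real and imaginary parts of $e^{\lambda t}q(t)$. Then no component of $e^{\lambda t}Kq(t)$ has the exponent $\lambda$, so $Kq=0$. In particular, the rank equality holds on all of $\mathbb C$ if and only if $u$ and $y$ determine $z$ almost everywhere.

**Remark 2.** In (b), the number $n$ of block columns may be replaced by any $l\ge\min\{n,\operatorname{rank}E+1\}$. The value of $l$ matters only for the linear dependence of $\rho_0,\dots,\rho_l$. This is automatic for $l\ge n$. It also holds for $l>\operatorname{rank}E$, because $\rho_0,\dots,\rho_{l-1}$ lie in the row space of $E$.

**Remark 3.** Only finitely many points need to be tested. Suppose that the rank equality holds at one $\lambda\in\bar{\mathbb C}^+$. For each row $\kappa$, a nontrivial relation $\sum_ic_i\rho_i=0$ gives a polynomial (3) that does not depend on $x$. By the proof of Lemma 2, every exponent of $\kappa x$ is a zero of this polynomial. It remains to test the zeros in $\bar{\mathbb C}^+$ of these $r$ polynomials, of which there are at most $rn$.

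## IV. Particular cases

The special cases discussed in [1] can be read off from (4) and (6).

### A. Detectability of descriptor systems

Let $K=I_n$. If $\mathcal W^1_\lambda=\ker(\mathcal A-\lambda\mathcal E)$ is zero, then the recursion in Definition 1 stays at zero. Thus (c) is the familiar condition

$$
\operatorname{rank}\begin{bmatrix}\lambda E-A\\C\end{bmatrix}=n\qquad\text{for all }\lambda\in\bar{\mathbb C}^+.
$$

If also $E=I_n$, this is the Hautus test for detectability.

### B. Partial detectability of state space systems

Let $E=I_n$. Then (4) reads $(A-\lambda I)v_i=v_{i-1}$ and $Cv_i=0$, so

$$
\mathcal W^l_\lambda=\ker\mathcal O_{l,\lambda},\qquad
\mathcal O_{l,\lambda}:=\begin{bmatrix}(\lambda I-A)^l\\C(\lambda I-A)^{l-1}\\\vdots\\C\end{bmatrix}.
$$

By (6), the system is partially detectable if and only if appending $K$ to $\mathcal O_{n,\lambda}$ leaves the rank unchanged for all $\lambda\in\bar{\mathbb C}^+$. A test of the same type appears in [7].

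The number $n$ cannot be lowered in general, as the following variant of the two-dimensional counterexample in [1] shows. Let $n\geq2$ and let $e_1,\dots,e_n$ be the standard basis. Take $Ae_1=0$, $Ae_i=e_{i-1}$ for $i\ge2$, $C=0$, and $K=e_n^\top$. Then $\mathcal W^{n-1}_0=\operatorname{span}\{e_1,\dots,e_{n-1}\}$, and $\mathcal W^{n-1}_\lambda=\{0\}$ for $\lambda\ne0$. The test with $n-1$ block columns is passed at every $\lambda$, yet $x(t)=e^{At}e_n$ gives $y=0$ and $z=1$.

## V. Numerical illustration

Consider the underdetermined system

$$
\dot x_1=-x_1+x_3+u,\qquad \dot x_2=-x_2+x_3+x_4,\qquad y=x_4,\qquad z=x_1-x_2,
$$

for which $n=4$ and

$$
\mathcal E=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&0&0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}-1&0&1&0\\0&-1&1&1\\0&0&0&1\end{bmatrix},\qquad
K=\begin{bmatrix}1&-1&0&0\end{bmatrix}.
$$

In (5), the component $x_3$ is an arbitrary locally integrable function, so $x$ need be neither continuous nor bounded.

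The row $\eta=[1,-1,1]$ satisfies $\eta\mathcal E=K$ and $\eta\mathcal A=-K$. For $\lambda\ne-1$, put $\theta=-1/(1+\lambda)$. Then $\xi_i=\theta^{4-i}\eta$ solves (7) with $\rho_i=\theta^{4-i}K$. Hence (b) holds and the system is partially detectable.

The relation $\rho_1+(1+\lambda)\rho_0=0$ gives $\pi(s)=s+1$ in (3). Accordingly, $z(t)=ce^{-t}$ when $u=0$ and $y=0$, whatever $x_3$ is. The solution $x(t)=e^{-t}e_1$ shows that this mode does occur, so by Remark 1 the rank equality fails exactly at $\lambda=-1$.

## VI. Conclusion

We have reproved the characterization of partial detectability in [1] in its full generality, using linear dependence and scalar differential equations. The argument needs no canonical form, no case distinction between types of pencils, and no termination argument for the Wong sequences. It also explains the size of the test: $n$ block columns produce $n+1$ linear forms in $n$ variables, and these are always dependent.
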